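\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cc}{{\circ}}
\newcommand{\st}{{\star}}
\newcommand{\sn}{{\sim}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Lang}{\mathrm{Lang}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A taxonomy of iterated (in)consistency by subshifts:\\ from finite matrices to ideal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Logics of Controlled Consistency L$_n^k$ of Coniglio and Ongaratto, contradictions in the sequence $\alpha,\cc\alpha,\cc\cc\alpha,\ldots$ have to stop after a fixed number of steps. We determine all the ways in which this sequence can be regulated by a paraconsistent axiomatic extension of mbCciw contained in classical logic. The patterns of contradictions allowed by such a logic form a subshift, which we call its spectrum. Spectra are the subshifts of the golden mean shift that properly include $\{0^\infty\}$. Among them, those realized by finite matrices are exactly the finite ones, those realized by finite Nmatrices are exactly the sofic ones, and those realized by finitely axiomatizable logics are exactly the effective ones. Every spectrum is realized by an ideal paraconsistent logic in the sense of Arieli, Avron and Zamansky, maximality being taken among finitary logics. It is realized by a finitely axiomatizable ideal logic if and only if its language is decidable. The last result comes from an embedding theorem: a paraconsistent axiomatic extension of mbC contained in classical logic is a fragment of a finitely axiomatizable ideal logic, with Modus Ponens as its only rule, if and only if it is decidable and Halld\'en complete. A second disjunction is the only new connective needed. For mbC, mbCciw and every L$_n^k$ none is needed: each has a finitely axiomatizable ideal extension, in its own language, with no new disjunction-free consequences.
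\end{abstract}

\section{Introduction}

In a Logic of Formal Inconsistency (LFI), the claim that $\alpha$ is consistent is itself a formula $\cc\alpha$ \cite{CCM,CC}. This claim may be contradictory in its turn, and so may $\cc\cc\alpha$, and so on. The logic mbCci excludes contradictions from $\cc\alpha$ onwards, while mbCciw tolerates them arbitrarily far along the sequence. Coniglio and Ongaratto \cite{CO} read these two logics as a dogmatic and a skeptical answer to the problem of the criterion, and they place between them a hierarchy L$_n^k$. The index $n$ is the last level at which a contradiction may occur, and the index $k$ measures how far $\alpha$ and $\neg\alpha$ must agree about consistency. They also extend L$_1^2$ to a 5-valued logic LFI3, which is maximal with respect to the 3-valued logic LFI1.

Stopping at level $n$ is only one way of controlling consistency. A logic might allow a single contradiction at an unspecified level, or prescribe the distance between two contradictions. This raises a general question. Which policies can be enforced by an LFI, and which of them remain available if the logic is required to have finitely many truth values, to have finitely many axioms, or to be maximal?

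The last requirement is the most demanding one. It goes back to da Costa's request that a paraconsistent logic keep as much of classical logic as it can \cite{daCosta}. Arieli, Avron and Zamansky \cite{AAZ} made it precise by the notion of an \emph{ideal} logic: one that is maximal with respect to classical logic and has no proper paraconsistent extension. Their examples, like the later ones in \cite{CEGG}, are finite-valued. Since an ideal logic leaves no room for further axioms, one may expect it to be incompatible with a permissive policy such as that of mbCciw, at least when it is finitely axiomatized. We will see that this is not so.

Given a valuation, write $1$ at position $i$ when $\cc^i\alpha$ is contradictory, and $0$ otherwise. The binary sequences obtained in this way from a logic form its \emph{spectrum}. For a paraconsistent axiomatic extension of mbCciw contained in classical logic, the spectrum is a subshift $X$ which avoids the word $11$ and properly includes $\{0^\infty\}$. For every such $X$, Theorem~\ref{taxonomy} gives the following answer, in the usual signature of LFIs. Here and below, Modus Ponens is the only rule of our calculi, and maximality is taken among finitary logics.

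\begin{center}
\begin{tabular}{l|l}
$X$ is the spectrum of some such logic which & if and only if \\ \hline
has a finite characteristic matrix & $X$ is finite\\
has a finite characteristic Nmatrix & $X$ is sofic\\
is finitely axiomatizable and ideal & the language of $X$ is decidable\\
is finitely axiomatizable & $X$ is effective\\
is ideal & (no condition)
\end{tabular}
\end{center}

The table is unchanged if we impose the negation axioms of any finite level $k$. If we impose all of them, only the second line changes, from sofic to finite. We also show that the Fixed Point Theorem of \cite{CO}, by which the dimension $k$ stabilizes, extends to a spectrum exactly when that spectrum is finite.

The hard part is the third line. It follows from Theorem~\ref{embedding}, which characterizes the fragments of finitely axiomatizable ideal logics, among the standard extensions of mbC defined below, by decidability and Halld\'en completeness. The proof stores all the additional information in the consistency of disjunctions. As a result, even mbCciw can be made ideal by finitely many axioms which have no effect on $\land,\to,\neg,\cc$.

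Several ideas come from elsewhere. Our Nmatrices generalize the swap structures of \cite{CO}; see \cite{DP} for a recent uniform Nmatrix treatment of another hierarchy. Theorem~\ref{embedding} is modelled on the Boone--Higman characterization of groups with solvable word problem by embeddings into simple groups \cite{BH}. For subshifts, embedding theorems of Higman and Boone--Higman type are due to Hochman \cite{Hochman} and to Jeandel and Vanier \cite{JV}. That maximality and finite presentation give decidability is Kuznetsov's argument, of which \cite{Jeandel} gives a general account. Obtaining finitely many axioms from a computation in auxiliary vocabulary goes back to Kleene \cite{Kleene} and to Craig and Vaught \cite{CV}, and our witnesses are a form of Henkin constants. None of these theorems is used in the proofs. The difficulty to be met here is that the auxiliary computation creates new unprovable formulas, and maximality has to hold for these as well.

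\section*{Standard Logics and Ideal Logics}

Let $\Sigma=\{\land,\lor,\to,\neg,\cc\}$. More generally, $\Theta$ will be a finite signature without constants which contains $\land,\to,\neg,\cc$. If $\lor\notin\Theta$, then $\alpha\lor\beta$ abbreviates $(\alpha\to\beta)\to\beta$. The variables are $p_1,p_2,\ldots$, with $p=p_1$ and $q=p_2$. We write $|\alpha|$ for the number of occurrences of variables and connectives in $\alpha$. The connective $\leftrightarrow$ is defined from $\land$ and $\to$, and we put
\[
\bot\alpha:=\alpha\land(\neg\alpha\land\cc\alpha),\qquad
\sn\alpha:=\alpha\to\bot\alpha,\qquad
\st\alpha:=\sn\cc\alpha .
\]
Recall that mbC is classical positive logic plus $p\lor\neg p$ and $\cc p\to(p\to(\neg p\to q))$. Adding $\cc p\lor(p\land\neg p)$ gives mbCciw, in which $\st\alpha$ is equivalent to $\alpha\land\neg\alpha$.

By a \emph{logic} we mean an extension of mbC by axiom schemas, with Modus Ponens as the only rule. Logics are therefore finitary and satisfy the deduction theorem. A logic is \emph{decidable} if its set of theorems is. An \emph{$L$-valuation} is a map $v$ from formulas to $\{0,1\}$ which is classical on $\land,\lor,\to$, gives $1$ to the theorems of $L$, and is not constant. Then $v(\bot\alpha)=0$ and $v(\sn\alpha)=1-v(\alpha)$. The logic $L$ is sound and complete for its valuations \cite[Chapter~2]{CC}. These form a compact set, closed under composition with substitutions.

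\begin{definition}
A logic $L$ is \emph{paraconsistent} if $p,\neg p\nvdash_L q$. It is \emph{standard} if, in addition, $L+\cc p$ is the logic of a two-valued matrix with the classical tables for $\land,\to,\neg$. We then write CPL for $L+\cc p$. A standard logic $L$ is \emph{ideal} if:
\begin{enumerate}
\item no finitary structural consequence relation which properly extends $\vdash_L$, in the same signature, is paraconsistent;
\item $L+\varphi=\mathrm{CPL}$ whenever $\varphi$ is a theorem of CPL but not of $L$.
\end{enumerate}
\end{definition}

Over $\Sigma$ or $\Sigma\setminus\{\lor\}$, standard just means paraconsistent and contained in classical logic, with $\cc\alpha$ always true. The other requirements of \cite{AAZ}, namely containment in classical logic and a proper implication, hold in every standard logic.

\begin{definition}
A logic is \emph{Halld\'en complete} if, whenever $\varphi\lor\psi$ is a theorem and $\varphi,\psi$ share no variable, one of $\varphi,\psi$ is a theorem.
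\end{definition}

\begin{lemma}\label{criterion}
Let $L$ be standard. Suppose that for every $L$-satisfiable $\varphi$ there is a substitution $\sigma$ with $\vdash_L\st p\to\sigma\varphi$. Then $L$ is ideal.
\end{lemma}

\begin{proof}
Let $\vdash'$ be a proper finitary structural extension. There are a finite nonempty $\Gamma$ and a formula $\psi$ with $\Gamma\vdash'\psi$ and $\Gamma\nvdash_L\psi$. Take $\sigma$ for $\bigwedge\Gamma\land\sn\psi$. Since $p,\neg p\vdash_L\st p$, the premises $p,\neg p$ yield $\sigma\Gamma$ and $\sn\sigma\psi$ in $L$. In $\vdash'$ they also yield $\sigma\psi$, and hence $q$.

If $\varphi$ is not a theorem of $L$, take $\sigma$ for $\sn\varphi$. Then $L+\varphi$ proves $\sn\st p$, and so $\cc p$. If $\varphi$ is a theorem of CPL, it follows that $L+\varphi=\mathrm{CPL}$.
\end{proof}

\begin{lemma}\label{necessity}
An ideal logic is Halld\'en complete. If it is recursively axiomatizable, it is decidable.
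\end{lemma}

\begin{proof}
Let $L$ be ideal. A formula $\varphi$ is unprovable in $L$ iff $L+\varphi$ proves $p\to(\neg p\to q)$. So a recursive axiomatization enumerates the non-theorems as well as the theorems.

Now fix an $L$-valuation $v$ with $v(p)=v(\neg p)=1$. If $\varphi$ is unprovable, then $v$ is not a valuation of $L+\varphi$, so it falsifies an instance of $\varphi$. If $\varphi,\psi$ are unprovable and share no variable, the two substitutions can be combined, and $v$ falsifies an instance of $\varphi\lor\psi$.
\end{proof}

We use two basic facts about Nmatrices \cite{AL}: a partial valuation on a set closed under subformulas extends to a valuation, and the logic of a finite Nmatrix is finitary. A valuation $h$ in an Nmatrix \emph{induces} the map which gives $1$ exactly to the formulas designated by $h$.

\begin{lemma}\label{basic}
Let $L$ be a logic.
\begin{enumerate}
\item If $L$ is characterized by an Nmatrix $\mathcal M$, then every $L$-valuation is induced by a valuation in $\mathcal M$, and $L$ is Halld\'en complete.
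\item Let $L$ be Halld\'en complete, let $v_1,v_2$ be $L$-valuations, and let $V_1,V_2$ be disjoint sets of variables. Then some $L$-valuation agrees with $v_i$ on the formulas over $V_i$, for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $\Delta=v^{-1}(1)$ does not derive $\bot p$, so some $h$ designates $\Delta$ but not $\bot p$. If $\alpha\notin\Delta$, then $\sn\alpha\in\Delta$, so $h$ does not designate $\alpha$. Thus $h$ induces $v$.

Let $\varphi,\psi$ be non-theorems without common variables, and take $h_1,h_2$ inducing $L$-valuations which falsify them. Their restrictions to the formulas over $\Var(\varphi)$ and over $\Var(\psi)$ have a common extension. It shows that $\sn\varphi,\sn\psi\nvdash_L\varphi$, so $\varphi\lor\psi$ is not a theorem.

(2) Let $\Delta_i$ be the set of formulas over $V_i$ which are true in $v_i$. Any valuation satisfying $\Delta_1\cup\Delta_2$ is as required. If there were none, compactness would give $\chi_i\in\Delta_i$ with $\vdash_L\sn\chi_1\lor\sn\chi_2$, although neither disjunct is a theorem.
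\end{proof}

\section*{L$_X^k$: Logics with a Prescribed Spectrum}

In this section and the next the signature is $\Sigma$. A \emph{subshift} is a closed set $X\subseteq\{0,1\}^{\mathbb N}$ which is mapped into itself by the shift $x_0x_1x_2\ldots\mapsto x_1x_2\ldots$. It is determined by its \emph{language} $\Lang(X)$, the set of finite prefixes of its points. It is \emph{effective} if the complement of $\Lang(X)$ is recursively enumerable.

A \emph{presentation} of $X$ is a directed graph with a labelling $\lambda$ of its vertices by $0$ and $1$, such that every vertex has a successor and $X$ is the set of label sequences of infinite paths. The subshift is \emph{sofic} if it has a finite presentation. The \emph{golden mean shift} $G$ consists of the sequences without two consecutive $1$s. See \cite{LM} for background.

\begin{definition}
Let $L$ extend mbCciw. The \emph{profile} of $\alpha$ under an $L$-valuation $v$ is the sequence $x$ given by $x_i=1-v(\cc^{i+1}\alpha)$. The \emph{spectrum} $\Sp(L)$ is the set of profiles of $p$ under all $L$-valuations. A subshift $X$ is \emph{admissible} if $\{0^\infty\}\subsetneq X\subseteq G$.
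\end{definition}

Thus $x_i=1$ iff $\cc^i\alpha$ and its negation are both true. In that case $\cc^{i+1}\alpha$ is false, so $x_{i+1}=0$. By substitution, $\Sp(L)$ contains the profiles of all formulas and is shift-invariant. By compactness it is closed. If $L$ is standard, classical valuations give $0^\infty$ and paraconsistency gives a point beginning with $1$. So the spectrum of a standard extension of mbCciw is admissible.

For a nonempty word $w$, let $\delta_w$ be the conjunction of the formulas $\st\cc^ip$ with $w_i=1$ and $\cc^{i+1}p$ with $w_i=0$. Then
\begin{equation}\label{lang}
w\in\Lang(\Sp(L))\quad\text{iff}\quad\nvdash_L\sn\delta_w .
\end{equation}
In particular, the spectrum depends only on the $\lor$-free theorems. The second dimension of \cite{CO} is given by the axioms
\[
(dn)\ \ \neg\neg p\leftrightarrow p,\qquad\qquad
(ip^j)\ \ \neg\cc^j\neg p\leftrightarrow\neg\cc^jp .
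\]

\begin{definition}
Let $S^0$ be mbCciw. For $1\le k\le\omega$, let $S^k$ be mbCciw plus $(dn)$ and the $(ip^j)$ with $1\le j<k$. For admissible $X$, let
\[
L_X^k:=S^k+\{\sn\delta_w : w\notin\Lang(X)\}.
\]
\end{definition}

The logic L$_n^k=S^k+\cc^{n+2}p$ of \cite{CO} is $L_{X_n}^k$, where $X_n=\{x\in G: x_i=0\text{ for }i>n\}$. Also, $L_G^0$ is mbCciw and $L_G^1$ is the logic Cbr.

\begin{lemma}\label{level}
An mbCciw-valuation is an $L_X^k$-valuation iff, for every $\alpha$, the profile of $\alpha$ belongs to $X$ and agrees with the profile of $\neg\alpha$ at all positions below $k$.
\end{lemma}

\begin{proof}
Since $X$ is closed, the axioms $\sn\delta_w$ say that all profiles lie in $X$. Let $x,y$ be the profiles of $\alpha,\neg\alpha$. Note that $v(\neg\alpha)=\max(1-v(\alpha),x_0)$.

If $v(\alpha)=1$ and $x_0=0$, then $\neg\alpha$ is false, so $y_0=0$ and $(dn)$ holds for $\alpha$. Otherwise $v(\alpha)=x_0$, $v(\neg\alpha)=1$ and $v(\neg\neg\alpha)=y_0$. So $(dn)$ holds for $\alpha$ iff $x_0=y_0$.

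For $j\ge1$ we have $v(\neg\cc^j\alpha)=\max(x_{j-1},x_j)=x_{j-1}+x_j$. Hence, if $x_{j-1}=y_{j-1}$, then $(ip^j)$ holds for $\alpha$ iff $x_j=y_j$. The result follows by induction on $j$.
\end{proof}

Call a presentation \emph{$k$-adapted} if all infinite paths from a vertex $u$ have the same labels at positions below $k$, and denote this sequence of labels by $u|k$. The set $X$, with an edge from each point to its shift and $\lambda(x)=x_0$, is a $k$-adapted presentation of $X$ for all $k\le\omega$. A sofic shift has a finite $k$-adapted presentation for each finite $k$: take as new vertices the paths with $k+1$ vertices in a finite presentation, labelled by their first vertex and joined when they overlap.

\begin{definition}
Let $\mathcal P$ be a $k$-adapted presentation of an admissible $X$. The values of the Nmatrix $\mathcal M(\mathcal P,k)$ are the pairs $(b,u)$, where $u$ is a vertex, $b\in\{0,1\}$ and $b\ge\lambda(u)$. Those with $b=1$ are designated. The operations return all values of the following forms:
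\[
\begin{array}{lll}
\cc(b,u): & (1-\lambda(u),u') & \text{with $u'$ a successor of $u$};\\
\neg(b,u): & (\max(1-b,\lambda(u)),u') & \text{with } u'|k=u|k;\\
(b_1,u_1)\,\#\,(b_2,u_2): & (b_1\,\#\,b_2,u') & \text{for }\#\in\{\land,\lor,\to\}.
\end{array}
\]
\end{definition}

No entry is empty. For $\cc$ this is because $X\subseteq G$, for $\neg$ we may take $u'=u$, and for $\#$ we may take any vertex labelled $0$.

\begin{theorem}[Soundness and Completeness]\label{LX}
Let $X$ be admissible and $k\le\omega$. Then $L_X^k$ is characterized by $\mathcal M(\mathcal P,k)$, for every $k$-adapted presentation $\mathcal P$ of $X$. It is standard and Halld\'en complete, and its spectrum is $X$. If $\Lang(X)$ is decidable, so is $L_X^k$.
\end{theorem}

\begin{proof}
Let $h$ induce $v$, and let $h(\alpha)=(b,u)$. Then $v(\alpha\lor\neg\alpha)=1$ and $v(\alpha\land\neg\alpha)=\lambda(u)=1-v(\cc\alpha)$. So $v$ is an mbCciw-valuation. The profile of $\alpha$ labels the path traced by $h(\alpha),h(\cc\alpha),\ldots$, and it begins with $u|k$. By Lemma~\ref{level}, $v$ is an $L_X^k$-valuation.

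Conversely, let $v$ be an $L_X^k$-valuation. Every formula is uniquely of the form $\cc^i\gamma$, where the main connective of $\gamma$, if any, is not $\cc$. For each such $\gamma$ choose a path $u_0,u_1,\ldots$ labelled by its profile, and put $h(\cc^i\gamma)=(v(\cc^i\gamma),u_i)$. By Lemma~\ref{level}, $h$ is a valuation inducing $v$.

Any path can be placed on $p,\cc p,\ldots$ and extended to a valuation, so the spectrum is $X$. Since $X$ contains $0^\infty$ and a point beginning with $1$, the logic is standard. It is Halld\'en complete by Lemma~\ref{basic}.

To decide whether $\varphi$ is satisfiable, we use $\mathcal M(X,k)$. Consider the assignments to each subformula $\alpha$ of a bit $b^\alpha$ and a word $w^\alpha\in\Lang(X)$ of length $|\varphi|+1-|\alpha|$, such that:
\begin{itemize}
\item $b^\varphi=1$, $b^\alpha\ge w^\alpha_0$, and the bits obey the tables above, with $w^\alpha_0$ in place of $\lambda(u)$;
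\item $w^{\cc\alpha}$ is $w^\alpha$ without its first letter;
\item $w^{\neg\alpha}$ agrees with $w^\alpha$ at all its positions below $k$.
\end{itemize}
The existence of such an assignment is decidable. A valuation designating $\varphi$ gives one by truncation. Conversely, extend each $w^\alpha$ to a point $x^\alpha\in X$, by induction on $\alpha$. Let $x^{\cc\alpha}$ be the shift of $x^\alpha$, let $x^{\neg\alpha}=x^\alpha$ if $w^{\neg\alpha}$ has length at most $k$, and choose any extension in the other cases. Then $\alpha\mapsto(b^\alpha,x^\alpha)$ is a partial valuation designating $\varphi$.
\end{proof}

\begin{theorem}[Fixed Points]\label{fixed}
Let $X$ be admissible and $k$ finite. The following are equivalent: (i) $L_X^k=L_X^{k+1}$; (ii) each word of length $k$ in $\Lang(X)$ has only one extension of length $k+1$ in $\Lang(X)$; (iii) $L_X^k=L_X^\omega$. They hold for some finite $k$ iff $X$ is finite.
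\end{theorem}

\begin{proof}
If (ii) fails, take $x,y\in X$ which first differ at position $k$. In $\mathcal M(X,k)$ put $h(p)=(x_0,x)$ and $h(\neg p)=(1,y)$. The induced valuation is not an $L_X^{k+1}$-valuation, so (i) fails. If (ii) holds, then by shift invariance each point of $X$ is determined by its first $k$ letters. So $X$ is finite, and (iii) follows from Lemma~\ref{level}. Clearly (iii) implies (i). Finally, the points of a finite $X$ are separated by their prefixes of some length $k$, which gives (ii).
\end{proof}

For $X_n$ the least such $k$ is $n+1$, and we recover the Fixed Point Theorem of \cite{CO}.

\medskip
\noindent\textbf{Example} Suppose that a report $p$ is audited, that the audit $\cc p$ is audited in turn, and so on. A regulation may restrict how many undisputed audits can separate two disputed ones. For $D\subseteq\mathbb N$, let $Y_D$ consist of the points of $G$ which contain no word $10^{i+1}1$ with $i\in D$. For instance, $Y_{\mathbb N}$ allows one dispute, at any level. Each $Y_D$ is admissible. A word avoiding $11$ and the forbidden words can be continued by zeros, so
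\begin{equation}\label{gap}
10^{i+1}1\in\Lang(Y_D)\quad\text{iff}\quad i\notin D .
\end{equation}
For the same reason, $\Lang(Y_D)$ is decidable iff $D$ is, and $Y_D$ is effective iff $D$ is recursively enumerable. The shift $Y_{\mathbb N}$ is sofic and infinite. If $D$ is the set of squares, then $\Lang(Y_D)$ is not regular, so $Y_D$ is not sofic. Hence the five classes in the table of the Introduction are different.

\section*{Logics with Finitely Many Values}

The next theorem concerns arbitrary characteristic Nmatrices. Their tables for the binary connectives need not respect the classical ones.

\begin{theorem}\label{sofic}
Let $L$ be a standard extension of mbCciw characterized by a finite Nmatrix $\mathcal M$. Then $\Sp(L)$ is sofic. If $\mathcal M$ is deterministic, or if $L$ extends $S^\omega$, then $\Sp(L)$ is finite.
\end{theorem}

\begin{proof}
Let $U$ be a nonempty set of values. Obtain $\mathcal M_U$ by restricting inputs and outputs to $U$, and by deleting from the tables of $\land,\lor,\to$ each output whose designation is not the classical function of the designations of the inputs. Call $U$ \emph{good} if no entry becomes empty.

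By Lemma~\ref{basic}, every $L$-valuation is induced by some $h$. The image $U$ of this $h$ is good, and $h$ is a valuation in $\mathcal M_U$. Conversely, a valuation in a good $\mathcal M_U$ induces a map which is classical on $\land,\lor,\to$ and true on all theorems. This map is an $L$-valuation or the constant $1$. In the second case the formula defining profiles always gives $0^\infty$, which belongs to $\Sp(L)$.

Take as vertices the triples $(U,a,a')$ with $U$ good and $a'\in\cc a$ in $\mathcal M_U$. Label such a vertex by $1$ iff $a'$ is undesignated, and join it to all vertices $(U,a',a'')$. Every infinite path gives a partial valuation on $p,\cc p,\ldots$, which extends to a valuation in $\mathcal M_U$. So this finite graph presents $\Sp(L)$.

If $\mathcal M$ is deterministic, $h(p)$ determines the profile of $p$. Suppose instead that $L$ extends $S^\omega$. Given a good $U$ and $a\in U$, give $p$ the value $a$, and fix values in $\mathcal M_U$ for $\neg p,\cc\neg p,\cc^2\neg p,\ldots$ according to the tables. This choice is compatible with every choice for $\cc p,\cc^2p,\ldots$. By Lemma~\ref{level}, all the latter give $p$ the profile already fixed for $\neg p$. So each pair $(U,a)$ contributes only one point to $\Sp(L)$.
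\end{proof}

\begin{theorem}\label{finite}
Every finite admissible $X$ is the spectrum of an ideal extension of $S^\omega$ which is characterized by a finite matrix.
\end{theorem}

\begin{proof}
In $\mathcal M(X,\omega)$ the operations $\neg$ and $\cc$ are deterministic. Let $T=(1,0^\infty)$ and $F=(0,0^\infty)$. List the other designated values as $c_0,\ldots,c_{m-1}$. Put $c_i\land c_i=c_0$ and $c_i\lor c_i=c_{i+1\bmod m}$. Let every other entry of the binary tables be $T$ or $F$, according to the classical table for the first coordinates.

The consequence relation of this matrix is finitary and satisfies the deduction theorem, so it is an axiomatic extension $L$ of $L_X^\omega$. Its spectrum is $X$. It is standard, because $\{T,F\}$ is a classical submatrix.

Suppose that $\st p$ is designated. Then the value of $p$ is some $c_i$, so $p\to p$ has value $T$ and $p\land p$ has value $c_0$. Iterating $\alpha\mapsto\alpha\lor\alpha$ gives the other $c_i$, and each undesignated value is the negation of a designated one. So for every value $a$ there is a formula $t_a(p)$ which takes the value $a$ whenever $\st p$ is designated. If $\varphi$ is $L$-satisfiable, some $h$ designates it, and $\sigma(p_i)=t_{h(p_i)}(p)$ gives $\vdash_L\st p\to\sigma\varphi$. Now apply Lemma~\ref{criterion}.
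\end{proof}

For $X=X_n$ we obtain ideal extensions of L$_n^{n+1}$ with $3,5,8,13,\ldots$ values, in which $\cc^{n+1}p$ is still unprovable. These are the sizes anticipated in \cite{CO}, although our binary connectives are not lattice operations as they are in LFI3.

\section*{A Second Disjunction: the Embedding Theorem}

We return to an arbitrary signature $\Theta$. Let $\Theta^+=\Theta\cup\{\sqcup\}$, where $\sqcup$ is a new binary connective.

\begin{definition}
An \emph{expansion} of a standard logic $L$ over $\Theta$ is a standard logic over $\Theta^+$ which proves $(p\sqcup q)\leftrightarrow(p\lor q)$ and whose consequence relation on $\Theta$-formulas is $\vdash_L$.
\end{definition}

Since replacement is not assumed, $\cc(\alpha\sqcup\beta)$ need not be equivalent to $\cc(\alpha\lor\beta)$.

\begin{theorem}[Embedding Theorem]\label{embedding}
Let $L$ be a standard logic.
\begin{enumerate}
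\item $L$ has an ideal expansion iff it is Halld\'en complete.
\item $L$ has a finitely axiomatizable ideal expansion iff it is Halld\'en complete and decidable.
\item If $L$ is Halld\'en complete and recursively axiomatizable, then it has a finitely axiomatizable expansion.
\end{enumerate}
\end{theorem}

Decidability and Halld\'en completeness pass to fragments. So Lemma~\ref{necessity} gives the ``only if'' parts, and it would do so for any finite set of new connectives. For the rest of this section, $L$ is standard and Halld\'en complete.

The plan is to satisfy Lemma~\ref{criterion} by adding an axiom $\st p\to\sigma\varphi$ for each satisfiable $\varphi$, and to have these axioms produced by a machine with a finite description. The machine must know which formulas are satisfiable in a logic that contains its own description. We reduce that question to a finite test, and then use the recursion theorem.

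An \emph{atom} is a variable or a $\Theta^+$-formula with main connective $\sqcup$. Every $\Theta^+$-formula $\chi$ is built in a unique way from atoms by connectives of $\Theta$. Let $\at(\chi)$ be the nonempty set of atoms so used, and say that $\chi$ is \emph{built from} $F$ if $\at(\chi)\subseteq F$. A \emph{base valuation} is an $L$-valuation of the $\Theta^+$-formulas in which the atoms are treated as variables. Lemma~\ref{basic} gives:
\begin{itemize}
\item[(G)] Two base valuations, restricted to the formulas built from two disjoint sets of atoms, have a common extension to a base valuation.
\end{itemize}
In particular, let $a$ be an atom outside $F$. Without changing the formulas built from $F$, we can make $a$ false, or make $a$ true and give $\st a$ either value. Indeed, a standard logic allows these three possibilities for a variable.

\subsection*{The machine}

Code formulas by words over $\Theta^+\cup\{\mathsf{next},\mathsf{load}\}$ as follows. The code of $p_i$ is $\mathsf{next}^{i-1}\mathsf{load}$. The code of $c(\varphi_1,\ldots,\varphi_m)$ consists of the codes of $\varphi_1,\ldots,\varphi_m$ followed by $c$.

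Let $(\Phi_z)_{z\in\mathbb N}$ be a standard enumeration of the recursively enumerable sets of $\Theta^+$-formulas. Two stacks simulate a Turing tape. So from $z$ we can compute a non-deterministic two-stack automaton $\mathcal A_z$ which accepts exactly the codes of members of $\Phi_z$. Its states and stack symbols are numbers. It starts in state $0$, with a bottom symbol $0$ on each stack which is never removed, and it accepts in state $1$. A transition $(e,i_1,i_2;e',u_1,u_2)$ applies in state $e$ with top symbols $i_1,i_2$. It reads at most one letter, moves to state $e'$, and replaces the top symbols by the words $u_1,u_2$.

\begin{definition}
A \emph{configuration} is an atom of the form
\[
[r,\psi,\ell,t_0\mid t,d,s_1,s_2,b,j]:=(r\to r)\sqcup(\psi\land\ell\land t_0\land t\land d\land s_1\land s_2\land b\land j),
\]
where the ten components are arbitrary formulas and conjunctions associate to the right. We call $r$ its \emph{guard} and $\psi$ its \emph{claim}.
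\end{definition}

The other components serve as a list of arguments, an initial clock, a clock, a state, two stacks, an output stack and a pointer into the list. Write $\bar\imath$ for $\neg^ir$. For a word $u=i_1\ldots i_m$, write $u\cdot s$ for $\bar\imath_1\land\cdots\land\bar\imath_m\land s$. Each transition of $\mathcal A_z$ gives a \emph{rule}
\[
[r,\psi,\ell,t_0\mid\neg t,\bar e,\bar\imath_1\land s_1,\bar\imath_2\land s_2,B,J]
\ \Rightarrow\
[r,\psi,\ell,t_0\mid t,\bar e',u_1\cdot s_1,u_2\cdot s_2,B',J'],
\]
where $B,J,B',J'$ depend on the letter read:
\[
\begin{array}{l|ll|ll}
\text{letter} & B & J & B' & J'\\ \hline
\text{none} & b & j & b & j\\
\mathsf{next} & b & y\land j & b & j\\
\mathsf{load} & b & y\land j & y\land b & \ell\\
c\in\Theta^+\text{, $m$-ary} & y_m\land\cdots\land y_1\land b & j & c(y_1,\ldots,y_m)\land b & j
\end{array}
\]
In a rule, $r,\psi,\ell,t_0,t,s_1,s_2,b,j,y,y_i$ are distinct variables. We write $a\Rightarrow a'$ for the substitution instances of rules. The \emph{descendants} of $a$ are the configurations reached from it in zero or more steps. Instances of
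\[
I=[r,\psi,\ell,t_0\mid t_0,\bar0,\bar0\land r,\bar0\land r,r,\ell]
\quad\text{and}\quad
E=[r,\psi,\ell,t_0\mid t,\bar1,s_1,s_2,\psi\land r,j]
\]
are called \emph{initial} and \emph{final}, respectively. A descendant of an initial configuration is \emph{genuine}.

\begin{lemma}\label{machine}
\begin{enumerate}
\item Every configuration has finitely many descendants, all with its first four components. Uniformly in $z$, the descendants can be computed and genuineness can be decided.
\item Let $r,\psi$ be formulas. There is a genuine final configuration with guard $r$ and claim $\psi$ iff $\psi$ is an instance of a member of $\Phi_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are finitely many rules. Each one shortens the clock, keeps the first four components, and has no new variable on its right side. A configuration is genuine iff it descends from the unique initial configuration with the same first four components.

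(2) For a fixed $r$ the formulas $\bar\imath$ are distinct. So a sequence of steps from an initial configuration follows a computation of $\mathcal A_z$ on some word. If it ends in state $1$, this word is the code of some $\varphi\in\Phi_z$. Read $\ell$ as a list $\alpha_1\land(\alpha_2\land\cdots)$. By induction on $\varphi$, executing the code of $\varphi$ with pointer $\ell$ turns an output stack $b$ into $\varphi(\alpha_1,\alpha_2,\ldots)\land b$ and restores the pointer to $\ell$. The execution is blocked if a required entry of $\ell$ is missing. So if the last configuration is final, $\psi$ is an instance of $\varphi$.

Conversely, let $\psi=\varphi(\alpha_1,\ldots,\alpha_m)$ with $\varphi\in\Phi_z$. Take $\ell=\alpha_1\land\cdots\land\alpha_m\land r$ and $t_0=\neg^Nr$, where $N$ is the length of an accepting computation on the code of $\varphi$, and follow that computation.
\end{proof}

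\begin{definition}
The finite set $Ax_z$ consists of the axiom schemas
\[
\begin{array}{ll}
(or) & (p\sqcup q)\leftrightarrow(p\lor q)\\
(start) & \st r\to\st I\\
(step) & \st C\to\st C',\ \text{ for each rule }C\Rightarrow C'\\
(out) & \st E\to\psi .
\end{array}
\]
\end{definition}

\subsection*{Witnesses}

A \emph{task} is a $\Theta^+$-formula $\theta=\varphi\land(\mu_1\land\cdots\land\mu_m)$, where $x_1,\ldots,x_m$ are the variables of $\varphi$ and each $\mu_i$ is $x_i$ or $\sn x_i$. Thus $\Var(\theta)\subseteq\at(\theta)$. Enumerate effectively the pairs $(\theta,x_i)$, and assign to them strictly increasing numbers $n(\theta,x_i)>|\theta|$, such that $n(\theta,x_i)$ is odd iff $\mu_i=x_i$. Put
\[
w_n(\beta):=\begin{cases}
\bot\beta\sqcup(\neg^n\beta\to\neg^n\beta) & \text{if $n$ is odd},\\
\bot\beta\sqcup\bot\neg^n\beta & \text{if $n$ is even}.
\end{cases}
\]

\begin{definition}
The atoms $w_{n(\theta,x)}(\beta)$, for $x\in\Var(\theta)$, are the \emph{witnesses for $\theta$ over $\beta$}. Let $\sigma_{\theta,\beta}$ be the substitution $x\mapsto w_{n(\theta,x)}(\beta)$, and let
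\[
\Omega_\theta(\beta):=\st\beta\to\sigma_{\theta,\beta}\theta .
\]
For a set $A$ of tasks, let $\Psi(A)$ consist of the theorems of $L$ and the formulas $\Omega_\theta(p)$ with $\theta\in A$. Let $L(z,A)$ be the logic over $\Theta^+$ with axiom schemas $Ax_z\cup\Psi(A)$.
\end{definition}

Witnesses can be recognized effectively, and a witness determines $\theta$, $x$ and $\beta$. No witness is a configuration, since its left argument is a conjunction. We now distribute the content of $L(z,A)$ among the atoms.

\begin{definition}
Fix $z$ and $A$. The finite set $\Con(a)$ of \emph{conditions} of an atom $a$ is given as follows.
\begin{enumerate}
\item A variable has no conditions.
\item If $a=\gamma\sqcup\delta$ is not a configuration, it has the condition $a\leftrightarrow(\gamma\lor\delta)$. If it is a witness for some $\theta\in A$ over $\beta$, it also has the condition $\Omega_\theta(\beta)$.
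\item If $a$ is a configuration with guard $r$ and claim $\psi$, its conditions are $a\leftrightarrow(r\to r)$; the formulas $\st a\to\st a'$ with $a\Rightarrow a'$; the formula $\st r\to\st a$, if $a$ is genuine; and $\st a\to\psi$, if $a$ is final.
\end{enumerate}
For a set $F$ of atoms, $\Con(F)$ is the union of the sets $\Con(a)$ with $a\in F$. The set $F$ is \emph{closed} if all members of $\Con(F)$ are built from $F$. The least closed superset of $F$ is $\cl(F)$, and $K_\theta:=\cl(\at(\theta))$.
\end{definition}

Every condition is a theorem of $L(z,A)$; for $\st r\to\st a$, use $(start)$ and $(step)$. Conversely, every instance of $Ax_z$, or of $\Omega_\theta(p)$ with $\theta\in A$, is classically equivalent to a condition. So the valuations of $L(z,A)$ are exactly the base valuations which satisfy all conditions. Note also that the conditions of $a$ contain only variables of $a$.

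The next lemma says that the rules cannot tell witnesses from variables.

\begin{lemma}\label{invariance}
Let $\sigma=\sigma_{\theta,\beta}$, and consider only formulas with variables in $\Var(\theta)$. On these, $\sigma$ is injective and $\at(\sigma\chi)=\sigma[\at(\chi)]$. If $a$ is an atom other than a variable, then $\Con(\sigma a)=\sigma[\Con(a)]$, and $\sigma a$ is a witness for a given task iff $a$ is.
\end{lemma}

\begin{proof}
Distinct variables have distinct images. By induction, injectivity follows if $\sigma x\ne\sigma\gamma$ for each variable $x$ and compound $\gamma$. Equality would give $\gamma=\gamma_1\sqcup\gamma_2$ and $\sigma\gamma_1=\bot\beta$. But $\gamma_1$ contains a variable, so $\bot\beta$ is a proper subformula of $\sigma\gamma_1$. The statement about $\at$ holds because $\sigma$ sends atoms to atoms.

Let $\pi=\pi_1\sqcup\pi_2$, where $\sqcup$ does not occur in $\pi_1$ or $\pi_2$. We claim that, if $\sigma a$ is an instance of $\pi$, then so is $a$. Since the image of a variable has main connective $\sqcup$, the formula $a$ cannot have a variable at a position where $\pi$ has a connective of $\Theta$. So $a$ has all the connectives of $\pi$ at the same positions. At two positions where $\pi$ has the same variable, the subformulas of $a$ have the same image, and so they are equal. This proves the claim. Its converse is trivial.

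To be a configuration, to be initial, to be final, to match the left side of a given rule, and to have the form $w_n(\cdot)$ for a given $n$, all mean to be an instance of such a $\pi$. So $a$ and $\sigma a$ agree on these properties, and their components correspond under $\sigma$. In particular, the successors of $\sigma a$ are the images of the successors of $a$. Now let $a$ be a configuration, and let $a_0$ be the initial configuration with the same first four components. Then $\sigma a$ is genuine iff it descends from $\sigma a_0$, which holds iff $a$ descends from $a_0$. So the conditions correspond as well.
\end{proof}

\begin{lemma}\label{closure}
For all $z$, $A$ and every atom $a$, the set $\cl(\{a\})$ is finite, and every witness in it is a witness for a task shorter than $a$.
\end{lemma}

\begin{proof}
We use induction on $|a|$ and the fact that unions of closed sets are closed. Variables are trivial. If $a$ is a configuration with guard $r$ and claim $\psi$, then its descendants together with $\cl(\at(r)\cup\at(\psi))$ form a finite closed set, and no descendant is a witness.

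Let $a=\gamma\sqcup\delta$ be any other atom. If it is a witness for $\theta$, then $|\theta|<|a|$ by the choice of the numbers $n(\theta,x)$. Unless it is a witness for a member of $A$, the set $\{a\}\cup\cl(\at(\gamma)\cup\at(\delta))$ is closed, and we are done.

Finally, let $a$ be a witness for $\theta\in A$ over $\beta$, and let $\sigma=\sigma_{\theta,\beta}$. The induction hypothesis applies to the atoms of $\theta$ and of $\beta$. So $\sigma[K_\theta]\cup\cl(\at(\beta))$ is a finite set containing $a$. It is closed: the conditions of $\sigma x$, for $x$ a variable, are built from $\at(\beta)\cup\sigma[\at(\theta)]$, and Lemma~\ref{invariance} covers the other members of $\sigma[K_\theta]$. By the same lemma, each witness in $\sigma[K_\theta]$ is a witness for $\theta$ or for the task of a witness in $K_\theta$.
\end{proof}

\begin{definition}
A task $\theta$ is \emph{solvable}, relative to $z$ and $A$, if some base valuation satisfies $\theta$ and $\Con(K_\theta)$. The pair $(z,A)$ is \emph{safe} if $\Phi_z\subseteq\Psi(A)$ and every member of $A$ is solvable.
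\end{definition}

By Lemma~\ref{closure}, we can generate $K_\theta$ and $\Con(K_\theta)$ in finitely many steps, consulting $A$ only about tasks shorter than $\theta$. So recursion on length gives, for each $z$, a unique set $A_z$ such that
\[
\theta\in A_z\quad\text{iff}\quad\theta\text{ is solvable relative to $z$ and $A_z$}.
\]
Solvability is the $L$-satisfiability of a finite set of formulas. Hence, if $L$ is decidable, $A_z$ is decidable uniformly in $z$. This holds for every $z$, whatever $\Phi_z$ may be.

\begin{lemma}[Extension Lemma]\label{extension}
Let $(z,A)$ be safe. Let $F$ be a finite closed set, and let $v$ be a base valuation satisfying $\Con(F)$. Then some $L(z,A)$-valuation agrees with $v$ on the formulas built from $F$.
\end{lemma}

\begin{proof}
Call such a pair $(F,v)$ a \emph{stage}. A stage $(F',v')$ \emph{extends} it if $F\subseteq F'$ and $v'$ agrees with $v$ on the formulas built from $F$. We show that, for every atom $a$, every stage has an extension containing $a$. This suffices: by enumerating the atoms we get a chain of stages, whose limit is a base valuation satisfying all conditions.

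We argue by induction on $|a|$. Applying the hypothesis repeatedly, we may assume that $F$ contains every atom which is a proper subformula of $a$. We may also assume that $a\notin F$. Since $F$ is closed, $\Con(F)$ remains true as long as the formulas built from $F$ keep their values.

\emph{Case 1: $a$ is neither a configuration nor a witness for a member of $A$.} Let $F'=F\cup\{a\}$. If $a$ is a variable, keep $v$. If $a=\gamma\sqcup\delta$, use (G) to give $a$ the value $v(\gamma\lor\delta)$.

\emph{Case 2: $a$ is a witness for $\theta\in A$ over $\beta$.} Let $\sigma=\sigma_{\theta,\beta}$. We first show that $\sigma[K_\theta]$ is disjoint from $F$. Otherwise, take a shortest atom $\gamma$ with variables in $\Var(\theta)$ such that $\sigma\gamma\in F$. If $\gamma=\gamma_1\sqcup\gamma_2$, then the first condition of $\sigma\gamma$ puts $\at(\sigma\gamma_1)=\sigma[\at(\gamma_1)]$ into $F$, whether or not $\sigma\gamma$ is a configuration. This contradicts minimality. So $\gamma$ is a variable, and $\Omega_\theta(\beta)\in\Con(F)$. But $a\in\at(\Omega_\theta(\beta))$, so $a\in F$, a contradiction.

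The set $F'=F\cup\sigma[K_\theta]$ is finite and closed, as in Lemma~\ref{closure}. Take a base valuation $u$ satisfying $\theta$ and $\Con(K_\theta)$. On $K_\theta$, the map $\sigma$ is an injective renaming of atoms. So (G) gives a base valuation $v'$ which agrees with $v$ on the formulas built from $F$, and such that $v'(\sigma\chi)=u(\chi)$ for all $\chi$ built from $K_\theta$.

If $\gamma\in K_\theta$ is not a variable, $v'$ satisfies $\Con(\sigma\gamma)$ by Lemma~\ref{invariance}. If $x$ is a variable of $\theta$, then $v'(\sigma x)=u(x)$, and this is $1$ iff $n(\theta,x)$ is odd. So the first condition of $\sigma x$ holds. Its other condition $\Omega_\theta(\beta)$ holds because $v'(\sigma\theta)=1$.

\emph{Case 3: $a$ is a configuration with guard $r$ and claim $\psi$.} Let $H$ be the set of descendants of $a$ outside $F$. Since $r$ and $\psi$ are built from $F$, the finite set $F'=F\cup H$ is closed. Use (G) to make every $c\in H$ true, with
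\[
v'(\st c)=1\quad\text{iff}\quad c\text{ is genuine and }v(\st r)=1 .
\]
Then $c\leftrightarrow(r\to r)$ holds, and so does $\st r\to\st c$ when $c$ is genuine. The remaining conditions of $c$ have antecedent $\st c$. So suppose that $c$ is genuine and $v(\st r)=1$.

If $c\Rightarrow c'$, then $c'$ is genuine. Hence $\st c'$ is true: by construction if $c'\in H$, and by $\Con(F)$ if $c'\in F$. If $c$ is final, then by Lemma~\ref{machine} and safety, $\psi$ is an instance of a member of $\Psi(A)$. Instances of theorems of $L$ hold in every base valuation. Otherwise $\psi=\Omega_\theta(\beta)$ for some $\theta\in A$ and some $\beta$. Then $\at(\psi)\subseteq F$ contains a witness for $\theta$ over $\beta$. So $\psi\in\Con(F)$, and $\psi$ is true.
\end{proof}

\subsection*{Proof of the Embedding Theorem}

\begin{lemma}\label{safe}
If $(z,A)$ is safe, then $L^*=L(z,A)$ is an expansion of $L$. If moreover $A=A_z$, then $L^*$ is ideal. If $(z,A)$ is safe and $\Phi_z=\Psi(A)$, then $L^*$ is finitely axiomatizable.
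\end{lemma}

\begin{proof}
A finite set of variables is closed and has no conditions. By Lemma~\ref{extension}, every $L$-satisfiable $\Theta$-formula is therefore $L^*$-satisfiable. By finitarity and the deduction theorem, $L^*$ is conservative over $L$. In particular, it is paraconsistent.

Let $\mathbf 2$ be the two-valued matrix of $L+\cc p$, with $\sqcup$ interpreted as disjunction. It validates $(or)$ and the theorems of $L$. It validates the other axioms of $L^*$ because they have antecedents of the form $\st\alpha$. Conversely, every valuation of $L^*+\cc p$ obeys the tables of $\mathbf 2$. So $L^*$ is standard, and it is an expansion of $L$.

Suppose that $A=A_z$, and let an $L^*$-valuation $v$ satisfy $\varphi$. Form the task $\theta=\varphi\land(\mu_1\land\cdots\land\mu_m)$ whose $\mu_i$ are true in $v$. Since $v$ satisfies $\theta$ and all conditions, $\theta\in A_z$. So $\Omega_\theta(p)$ is an axiom, and $L^*$ proves $\st p\to\sigma_{\theta,p}\varphi$. By Lemma~\ref{criterion}, $L^*$ is ideal.

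Suppose that $\Phi_z=\Psi(A)$. Each row of a table of $\mathbf 2$ for a connective of $\Theta$ is expressed, with the help of $\sn$, by a theorem of $L+\cc p$. Deriving these theorems takes only finitely many axioms of $L$. Let $L_0$ be mbC plus these axioms, and let $v$ be a valuation of $L_0+Ax_z$ over $\Theta^+$. If $v(\st r)=1$ for some formula $r$, then $(start)$, $(step)$, $(out)$ and Lemma~\ref{machine} show that $v$ satisfies all instances of $\Phi_z=\Psi(A)$. If there is no such $r$, then $v$ is a valuation in $\mathbf 2$, and again it satisfies them. Hence $L^*=L_0+Ax_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{embedding}]
It remains to choose safe pairs. For (1), take $z$ with $\Phi_z=\emptyset$, and $A=A_z$. For (3), take $A=\emptyset$, and $z$ such that $\Phi_z$ is the set of theorems of $L$. For (2), the set $\Psi(A_z)$ is recursively enumerable uniformly in $z$. So there is a total computable $f$ with $\Phi_{f(z)}=\Psi(A_z)$. By Kleene's recursion theorem \cite[\S11.2]{Rogers}, some $z$ satisfies $\Phi_z=\Phi_{f(z)}$. The pair $(z,A_z)$ is then safe, and all parts of Lemma~\ref{safe} apply to it.
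\end{proof}

Many LFIs say nothing special about the negation or the consistency of a disjunction. For them the new connective can be dispensed with.

\begin{corollary}\label{same}
Let $L$ be a standard, Halld\'en complete logic over $\Sigma$, given by axiom schemas in which $\lor$ never occurs in the scope of $\neg$ or $\cc$. Among the standard extensions of $L$ over $\Sigma$ with the same $\lor$-free consequences as $L$, there is an ideal one. There is a finitely axiomatizable one if $L$ is recursively axiomatizable, and a finitely axiomatizable ideal one if $L$ is decidable.
\end{corollary}

\begin{proof}
The $\lor$-free fragment $L^-$ is finitary and satisfies the deduction theorem, so it is a logic over $\Sigma\setminus\{\lor\}$. It is standard and Halld\'en complete, and it is recursively axiomatizable or decidable if $L$ is. Apply Theorem~\ref{embedding} to $L^-$, and write $\lor$ for $\sqcup$ in the resulting logic $L^*$. Replacing each $\alpha\lor\beta$ by $(\alpha\to\beta)\to\beta$ turns an axiom of $L$ into a theorem of $L^-$. These replacements take place only under $\land,\lor,\to$, so by $(or)$ the two formulas are equivalent in $L^*$. Hence $L^*$ extends $L$.
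\end{proof}

\section*{The Taxonomy, and Ideal Logics for Skeptics}

\begin{theorem}[Classification of Spectra]\label{taxonomy}
Let $X$ be admissible and $k\le\omega$. Consider the standard logics over $\Sigma$ which extend $S^k$ and have spectrum $X$.
\begin{enumerate}
\item One of them has a finite characteristic matrix iff $X$ is finite. In that case it can be chosen ideal.
\item For finite $k$, one of them has a finite characteristic Nmatrix iff $X$ is sofic. For $k=\omega$, this holds iff $X$ is finite.
\item One of them is finitely axiomatizable and ideal iff $\Lang(X)$ is decidable.
\item One of them is finitely axiomatizable iff $X$ is effective.
\item One of them is ideal.
\end{enumerate}
In (3)--(5), the logic can be chosen with the same $\lor$-free consequences as $L_X^k$.
\end{theorem}

\begin{proof}
In (1) and (2), necessity is Theorem~\ref{sofic}. Sufficiency is Theorem~\ref{finite} for finite $X$, and Theorem~\ref{LX}, with a finite $k$-adapted presentation, for sofic $X$ and finite $k$.

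In (3) and (4), necessity follows from (\ref{lang}). Indeed, the theorems of a finitely axiomatizable logic are recursively enumerable, and by Lemma~\ref{necessity} they are decidable if the logic is ideal.

For the rest, apply Corollary~\ref{same} to $L_X^k$, whose axioms have the required form. By Theorem~\ref{LX} it is standard and Halld\'en complete, and it is decidable if $\Lang(X)$ is. If $X$ is effective, its axioms are recursively enumerable. The extensions obtained have spectrum $X$ by (\ref{lang}).
\end{proof}

\begin{corollary}\label{known}
Each of mbC, mbCciw, Cbr and L$_n^k$ has a finitely axiomatizable ideal extension over $\Sigma$ with no new $\lor$-free consequences. The logic LFI3, and the version Cila of da Costa's $C_1$, have finitely axiomatizable ideal expansions.
\end{corollary}

\begin{proof}
All these logics are standard and decidable, and they have characteristic Nmatrices. For mbC and Cila see \cite{Avron}, where the Nmatrix for Cila is infinite. For LFI3 see \cite{CO}, and for the others use Theorem~\ref{LX}. They are Halld\'en complete by Lemma~\ref{basic}, so Corollary~\ref{same} and Theorem~\ref{embedding} apply.
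\end{proof}

The ideal extension of mbCciw in Corollary~\ref{known} has spectrum $G$, so it keeps every pattern of doubt available to the skeptic. It cannot be reached in the manner of LFI3, by making a finite Nmatrix deterministic. The following stronger statement uses a refinement argument as in \cite{AAZ2}.

\begin{corollary}
Let $L$ be an ideal extension of mbCciw over $\Sigma$ with infinite spectrum. Then no finite Nmatrix whose logic contains $L$ is paraconsistent.
\end{corollary}

\begin{proof}
Such an Nmatrix would have an undesignated value, and designated values $a,b$ with $b\in\neg a$. Choose one output in each entry, with $\neg a=b$. The resulting finite matrix defines a finitary paraconsistent extension of $L$, which must be $L$ itself. This contradicts Theorem~\ref{sofic}.
\end{proof}

A well-known family of 8192 maximal 3-valued LFIs is described by a single schema of tables \cite{CCM}. There is no effective catalogue of this kind for ideal LFIs in general.

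\begin{corollary}
There is no computable sequence of finite axiom systems whose logics are exactly the finitely axiomatizable ideal extensions of mbCciw over $\Sigma$.
\end{corollary}

\begin{proof}
Let $M_0,M_1,\ldots$ be the logics of such a sequence. The decision procedure of Lemma~\ref{necessity} is uniform in the axioms. So by (\ref{lang}) the set $D=\{i:10^{i+1}1\in\Lang(\Sp(M_i))\}$ is decidable. By Theorem~\ref{taxonomy}, $Y_D$ is the spectrum of some $M_i$. For this $i$, (\ref{gap}) gives $i\in D$ iff $i\notin D$.
\end{proof}

The logics L$_n^k$ thus belong to the first class of the taxonomy, that of finite spectra. This accounts both for their finite-valued extensions and for the stabilization of their second dimension. Beyond that class, maximality by itself does not restrict how consistency may be controlled, and together with finite axiomatizability it imposes only decidability. The calculi which establish this encode a machine, and we do not propose them as natural systems of reasoning. We leave open whether the skeptical spectrum $G$ has an ideal logic with a short and intuitive axiomatization, and which spectra have finitely axiomatizable ideal logics that are also algebraizable.

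\end{document}
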